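# The continuous order of input-output hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An input-output hidden Markov model with $K$ states is identifiable only up to a relabelling that may depend on the external signal. We ask how many states are needed to make the parameters continuous in the signal, when the law of the observations is continuous. Under the usual rank assumptions the worst case is of order $K^2$, uniformly over all signal spaces. It equals $2,4,7,8,16$ for $K=2,\dots,6$. When transitions between different signal values may be singular, the number of states is unbounded and is controlled by the Schwarz genus $g$ of a covering determined by the observations. It equals $g+1$ for $K=2$. For $K\geqslant3$ it lies between $1+g/(2\lfloor K/3\rfloor)$ and $g+K-1$. Changing only the persistence of the hidden chain can move it from one bound to the other, up to an additive term depending only on $K$.

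**Keywords:** Hidden Markov Model, Identifiability, Label switching, Order, Schwarz genus

## 1 Introduction

In an input-output hidden Markov model, a finite hidden chain $(X_t)$ and its observations $(Y_t)$ evolve according to kernels that depend on an observed signal $(W_t)$. These models go back to [Bengio and Frasconi, 1994]. In the version of [David et al., 2024], the emission at time $t$ depends on $W_t$ and the next transition depends on the pair $(W_t,W_{t+1})$.

Building on the spectral method of [Hsu et al., 2012, Gassiat et al., 2016], the authors of [David et al., 2024] show that three consecutive observations determine the parameters, up to a permutation of the states for each value of the signal. Such covariate-dependent label switching is familiar for mixtures of regressions, see [Hennig, 2000, Wang et al., 2014]. Those works assume that a regular parametrization exists and give conditions for its uniqueness.

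Existence is a separate matter. For a seasonal signal $w\in[0,2\pi)$ and $x\in\{1,2,3\}$, put $\theta_x(w)=(w+2\pi x)/3$. Let state $x$ emit a planar Gaussian centred at $e^{\mathrm i\theta_x(w)}$, and let

$$Q_{w,w'}(x,x')=\tfrac13+\tfrac14\cos\big(\theta_x(w)-\theta_{x'}(w')\big). \tag{1}$$

All these matrices are invertible, and the law of the observations is a smooth periodic function of the signal. Yet one period permutes the states cyclically, so no relabelling makes the parameters continuous on the circle. The kernels fitted in practice, such as logistic or neural ones, are continuous. This leads us to the *continuous order*, the least number of states of a continuous model with the same observable law. No rank or parametric condition is imposed on that model.

We prove that, under the rank assumptions of [David et al., 2024], the largest possible continuous order lies between $\frac29K^2-O(K)$ and $\frac49K^2+O(K)$, and we compute it for $K\leqslant6$ (Theorem 1). We then require invertibility only for constant signals, and find the asymptotically sharp range of the continuous order in terms of the Schwarz genus (Theorem 2). To our knowledge, the continuous order has not been studied before.

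Topological obstructions of this kind are known for canonical forms of linear systems [Hazewinkel, 1977] and for root finding, where [Smale, 1987] used the genus of [Schwarz, 1966]. Our problem leads to Stiefel manifolds. Their genus under signed permutations is studied in [Blagojević and Karasev, 2012], and their index under elementary abelian groups in [Basu and Kundu, 2021]. Three of our tools are borrowed. Lemma 1 combines [Bárány et al., 1981] with a colouring bound as in [Martinez-Figueroa, 2021]. Lemma 4 is the transfer argument of [Özaydin, 1987] in the stable range, a reduction applied to configuration spaces in [arXiv:2612.29248]. Lemma 5 is an instance of the method of [Fadell and Husseini, 1988].

Section 2 attaches a covering space to a model. Section 3 contains the two theorems, Section 4 gives examples and Section 5 concludes. The longer proofs are in Appendix A.

**Notations.** Write $[K]=\{1,\dots,K\}$, $\nu(f)=\int f\,d\nu$ and $d_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Probability measures carry the weak topology. Let $V_K\subset\mathbb R^K$ be the hyperplane of vectors with zero sum, identified with $\mathbb R^K/\mathbb R\mathbf 1$. Let $\mathrm{St}_{K,N}$ be the manifold of linear isometric embeddings $R:V_K\to V_N$. The symmetric group $\mathfrak S_K$ acts freely on it by $\sigma\cdot R=R\sigma^{-1}$.

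For a finite group $G$, the genus $\mathfrak g_G(Z)$ of a $G$-space $Z$ is the least $n$ such that $Z$ maps equivariantly to the $n$-fold join $G^{*n}$. The subscript is omitted for $G=\mathfrak S_K$. This join is free, $(n-1)$-dimensional and $(n-2)$-connected. We use the following fact, see [Matoušek, 2003, Section 6.2]:

**(F)** A finite free $G$-complex of dimension at most $n-1$ maps equivariantly to every $(n-2)$-connected $G$-space.

Hence the genus of such a complex is at most its dimension plus one. The genus is monotone under equivariant maps and does not increase on passing to a subgroup.

## 2 The covering of hidden states

Let $\mathsf W$ be a metric space and $\mathsf Y$ a Polish space. A model with $K\geqslant2$ states is a family $\vartheta=\{\pi_w,Q_{w,w'},\nu_{w,x}\}$ of probability vectors on $[K]$, transition matrices, and probability measures on $\mathsf Y$. The law of $Y_{1:n}$ given the signal $w_{1:n}$ is

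$$P_{w_{1:n}}=\sum_{x_{1:n}}\pi_{w_1}(x_1)\prod_{t=1}^{n-1}Q_{w_t,w_{t+1}}(x_t,x_{t+1})\bigotimes_{t=1}^n\nu_{w_t,x_t}. \tag{2}$$

In [David et al., 2024] the labelled parameters are defined as limits over shrinking balls. Since the regularity of the labels is what is in question here, we start from (2) instead.

A model is *continuous* if its parameters are continuous in $w$ and $w'$. The *continuous order* $N(\vartheta)\leqslant\infty$ is the least number of states of a continuous model with the same laws (2). Consider the following assumptions.

**H1** For all $w$, the entries of $\pi_w$ are positive, the measures $(\nu_{w,x})_{x\in[K]}$ are linearly independent, and $Q_{w,w}$ is invertible.

**H2** The map $w_{1:3}\mapsto P_{w_{1:3}}$ is continuous.

Let $E$ be the set $\mathsf W\times[K]$, with the topology induced by the injection $(w,x)\mapsto(w,\nu_{w,x})$. Let $E_w$ be its fibre over $w$. For $e,e'\in E$ we write $\pi(e)$, $Q(e,e')$ and $\nu_e$.

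**Proposition 1.** *Under H1-2, $E\to\mathsf W$ is a $K$-sheeted covering, and $\pi$, $Q$, $\nu$ are continuous on $E$, $E\times E$ and $E$.*

*Proof.* Fix $w_0$. By H1 there are bounded continuous functions $\phi_1,\dots,\phi_K$ with $\nu_{w_0,x}(\phi_y)=\mathbb 1_{x=y}$. For bounded continuous $f$, the matrix $A_w(f)$ with entries $P_{w_0,w,w_0}(\phi_x\otimes f\otimes\phi_y)$ is continuous in $w$, and

$$A_w(f)=\mathrm{diag}(\pi_{w_0})\,Q_{w_0,w}\,\mathrm{diag}(\nu_{w,\cdot}(f))\,Q_{w,w_0}.$$

The matrix $A_w(1)$ is invertible at $w_0$, hence near $w_0$. There,

$$B_w(f)=A_w(1)^{-1}A_w(f)=Q_{w,w_0}^{-1}\,\mathrm{diag}(\nu_{w,\cdot}(f))\,Q_{w,w_0} \tag{3}$$

is continuous in $w$.

Take $f_0=\sum_y y\phi_y$. On an open neighbourhood $U$ of $w_0$, the matrix $B_w(f_0)$ has exactly one eigenvalue within distance $1/3$ of each $y\in[K]$. Let $e_y(w)\in E_w$ be the corresponding state and $\Pi_y(w)$ the spectral projector, which is continuous. Then $\nu_{e_y(w)}(f)=\mathrm{tr}(\Pi_y(w)B_w(f))$, so $e_y$ is a continuous section. Its image is the open set of points above $U$ with $|\nu_e(f_0)-y|<1/3$. Thus $E$ is trivial over $U$.

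After shrinking $U$, the continuous matrix $O_w=(\nu_{e_x(w)}(\phi_y))_{x,y}$ is invertible. Define $\phi'_y$ and $O'_{w'}$ likewise near a second point. In these local labels,

$$(P_w(\phi_y))_y=\pi_wO_w,\qquad (P_{w,w'}(\phi_y\otimes\phi'_{y'}))_{y,y'}=O_w^\top\mathrm{diag}(\pi_w)Q_{w,w'}O'_{w'}.$$

The left sides are continuous by H2, hence so are $\pi$ and $Q$. □

Conversely, continuous parameters on a $K$-sheeted covering define a model satisfying H2, once the fibres are labelled in any way. If H1 holds, Proposition 1 returns the same covering. Our examples are specified in this form.

Let $L\subset E^K$ be the space of bijections $\ell:[K]\to E_w$, $w\in\mathsf W$, with the action $\sigma\cdot\ell=\ell\circ\sigma^{-1}$. The *genus* of the covering, or of the model, is $g=\mathfrak g(L)$. By [Schwarz, 1966], it is the least number of open sets covering $\mathsf W$ on each of which the states can be labelled continuously.

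An *$n$-colouring* is a continuous map $\lambda$ from $E$ to the probability vectors on $[n]$ which sends distinct points of a fibre to vectors with disjoint supports.

**Lemma 1.** *An $n$-colouring exists if and only if $n\geqslant g+K-1$.*

*Proof.* Clearly $n\geqslant K$ is necessary. Through $\ell\mapsto(\lambda(\ell(x)))_x$, colourings correspond to equivariant maps from $L$ to the space of $K$-tuples of disjointly supported probability vectors on $[n]$. That space is a free complex of dimension $n-K$, and is $(n-K-1)$-connected [Bárány et al., 1981, Lemma 1]. By (F), it maps equivariantly to and from $\mathfrak S_K^{*(n-K+1)}$. □

A *decomposition of length $N$* is a family of continuous functions $a_i,b_i,c_i:E\to\mathbb R$, $i\in[N]$, such that for all $w$ and all $e,e',e''\in E_w$,

$$\sum_{i=1}^Na_i(e)b_i(e')c_i(e'')=\mathbb 1_{e=e'=e''},\qquad\sum_{e\in E_w}b_i(e)=\sum_{e\in E_w}c_i(e)=1. \tag{4}$$

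**Lemma 2.** *Given a decomposition, set*

$$\tilde\pi_w(i)=\sum_{e\in E_w}\pi(e)a_i(e),\quad\tilde\nu_{w,i}=\sum_{e\in E_w}b_i(e)\nu_e,\quad\tilde Q_{w,w'}(i,j)=\sum_{e\in E_w,\,e'\in E_{w'}}c_i(e)Q(e,e')a_j(e').$$

*If these quantities are nonnegative, then $N(\vartheta)\leqslant N$.*

*Proof.* Summing (4) over $e',e''$ gives $\sum_ia_i(e)=1$. All total masses are therefore one, and we have a continuous model. Expand (2) for this model, inserting $1=\sum_ec_{i_n}(e)$ at the last time. Each hidden index $i_t$ then occurs in one factor $a$, one factor $b$ and one factor $c$. Summing over it with (4) gives (2) for $\vartheta$. □

**Proposition 2.** *Assume H1-2.*

*(i) $N(\vartheta)\leqslant g+K-1$.*

*(ii) Let $\psi:E\times\mathsf Y\to[0,1]$ be continuous with $\sum_{e\in E_w}\psi_e\leqslant1$. Suppose that $P_{w,w}(\psi_e\otimes(\psi_e-\frac12))\geqslant\delta>0$ for all $w$ and $e\in E_w$. Then every continuous model with fewer than $g+K-1$ states satisfies $d_{\rm TV}(P_{w,w},\tilde P_{w,w})\geqslant\delta$ for some $w$.*

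*(iii) Suppose that $\pi=1/K$, $Q_{w,w}=\frac34I+\frac1{4K}\mathbf 1\mathbf 1^\top$ and $\nu_e=\mathcal N(\mu(e),\eta^2I)$. Suppose that the means in each fibre are at mutual distance at least $r>0$. Then (ii) applies with $\delta=1/(4K)$ for all small $\eta$.*

*Proof.* (i) If $g<\infty$, take an $n$-colouring $\lambda$ with $n=g+K-1$. Let $(a_i(e))_i$ be the nonzero vector $((\lambda_i(e)-\frac1{2n})_+)_i$, normalized to have sum one. With $\xi_i=\min(1,2n\lambda_i)$, put

$$b_i(e)=c_i(e)=\xi_i(e)+\frac1K\Big(1-\sum_{e'\in E_w}\xi_i(e')\Big),\qquad e\in E_w.$$

At most one term of the last sum is nonzero, so these functions are nonnegative. If $a_i(e)>0$, then $b_i$ is the indicator of $e$ on $E_w$. Hence (4) holds and Lemma 2 applies.

(ii) Suppose a continuous model with $N$ states has $d_{\rm TV}(P_{w,w},\tilde P_{w,w})<\delta$ for all $w$. Then $\tilde P_{w,w}(\psi_e\otimes(\psi_e-\frac12))>0$, so $\tilde\nu_{w,i}(\psi_e)>\frac12$ for some $i$. For given $i$ and $w$, this inequality holds for at most one $e\in E_w$. Normalizing $((\tilde\nu_{w,i}(\psi_e)-\frac12)_+)_i$ thus gives an $N$-colouring, and Lemma 1 yields $N\geqslant g+K-1$.

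(iii) Take $\psi_e(y)=(1-2|y-\mu(e)|/r)_+$. As $\eta\to0$, $\nu_{e'}(\psi_e)\to\mathbb 1_{e=e'}$ uniformly over pairs in a common fibre. The quantity in (ii) therefore tends uniformly to $\frac1K(\frac14+\frac1{4K})$. □

**Lemma 3.** *Let $t_1,\dots,t_N:E\to\mathbb R$ be continuous. Suppose that for all $w$ the matrix $(t_i(e))_{i\in[N],e\in E_w}$ has rank $K$ and unit row sums. Then $g\leqslant\mathfrak g(\mathrm{St}_{K,N})$.*

*Proof.* For $\ell\in L$, the matrix $(t_i(\ell(x)))_{i,x}$ is injective and maps $\mathbf 1$ to $\mathbf 1$. It induces an injection $T_\ell:V_K\to V_N$, with $T_{\sigma\cdot\ell}=T_\ell\sigma^{-1}$. The map $\ell\mapsto T_\ell(T_\ell^\top T_\ell)^{-1/2}$ from $L$ to $\mathrm{St}_{K,N}$ is continuous and equivariant. □

## 3 Bounds on the continuous order

From now on, $k=\lfloor K/3\rfloor$.

**Proposition 3.** *For $N\geqslant K\geqslant3$,*

$$\mathfrak g(\mathrm{St}_{K,N})\leqslant2k(N-1)-k(2k+1)+1.$$

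*For $K\geqslant4$, $\mathfrak g(\mathrm{St}_{K,K})\geqslant k(2k+1)+1$. For $K=2,\dots,6$, $\mathfrak g(\mathrm{St}_{K,K})$ equals $1,2,4,4,11$.*

*Proof.* See Appendix A.1. □

### 3.1 Invertible transitions

Together with H1, the next assumption gives the rank and positivity conditions of [David et al., 2024].

**H3** For all $w,w'$, the matrix $Q_{w,w'}$ is invertible.

Let $N_K$ be the supremum of $N(\vartheta)$ over all $\mathsf W$, all $\mathsf Y$ and all $K$-state models satisfying H1-3.

**Theorem 1.** *We have $N_K=K-1+\mathfrak g(\mathrm{St}_{K,K})$. In particular $(N_2,\dots,N_6)=(2,4,7,8,16)$, and for $K\geqslant4$,*

$$K+k(2k+1)\leqslant N_K\leqslant K+k(2K-2k-3).$$

*The supremum is attained on a compact connected manifold, by a model with Gaussian emissions and transition probabilities at least $1/(4K)$. For this model, every continuous model with fewer than $N_K$ states satisfies $d_{\rm TV}(P_{w,w},\tilde P_{w,w})\geqslant1/(4K)$ for some $w$.*

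*Proof.* Fix $w_0$ and put $t_x(e)=Q((w_0,x),e)$ for $x\in[K]$. By H3 and Proposition 1, Lemma 3 applies with $N=K$. Proposition 2(i) then gives $N(\vartheta)\leqslant K-1+\mathfrak g(\mathrm{St}_{K,K})$.

For the converse, let $v_x\in V_K$ be the projection of the $x$-th basis vector, so that $\langle v_x,v_y\rangle=\mathbb 1_{x=y}-1/K$. Let $\mathsf W=\mathrm{St}_{K,K}/\mathfrak S_K$ be the space of regular simplices $w=\{Rv_1,\dots,Rv_K\}$, with $R\in O(V_K)$. This compact manifold is connected because transpositions have determinant $-1$. Let $E$ be the covering whose fibre over $w$ is the vertex set of $w$. Then $L=\mathrm{St}_{K,K}$.

The vertices of a simplex sum to zero and span $V_K$. Hence the continuous function $\beta(w,w')=\max_{v\in w,v'\in w'}(-\langle v,v'\rangle)$ is positive. For $v\in w$ and $v'\in w'$, define

$$\pi(v)=\frac1K,\qquad Q(v,v')=\frac1K+\frac{3\langle v,v'\rangle}{4K\beta(w,w')},\qquad\nu_v=\mathcal N(v,\eta^2I).$$

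The matrix $Q_{w,w'}$ is stochastic, with entries at least $1/(4K)$. In the labels given by $R$ and $R'$, it acts on $V_K$ as a positive multiple of $R^\top R'$, so it is invertible. Gaussians with distinct means are linearly independent. Thus H1-3 hold. Since $\beta(w,w)=1/K$, Proposition 2(iii) applies for small $\eta$. The numerical bounds follow from Proposition 3. □

### 3.2 General transitions

Without H3 the genus can be arbitrarily large. Proposition 2 suggests that the continuous order is then $g+K-1$. This is true for $K=2$. For $K\geqslant3$ it fails, because (4) has much shorter solutions when $a_i$ and $c_i$ may change sign.

**Proposition 4.** *Let $K\geqslant3$, $s=K-2k$ and $m>K^3$. There is a $K$-sheeted covering of a compact metric space with*

$$g\geqslant k(2m-1)-2K^3+1$$

*which has a decomposition of length $m+6s+s^2$, such that $b_i\geqslant0$ and $\sum_{e\in E_w}a_i(e)>0$ for all $i$ and $w$.*

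*Proof.* See Appendix A.2. □

Put $\rho_2=1$, and $\rho_K=2\lfloor K/3\rfloor$ for $K\geqslant3$.

**Theorem 2.** *Under H1-2,*

$$1+\frac g{\rho_K}\leqslant N(\vartheta)\leqslant g+K-1. \tag{5}$$

*In particular $N(\vartheta)=g+1$ when $K=2$. For each $K\geqslant3$ and for arbitrarily large finite $g$, there are models $(\vartheta_\varepsilon)_{0<\varepsilon<1}$ of genus $g$ satisfying H1-2, with common Gaussian emissions and $Q^\varepsilon_{w,w}=\varepsilon I+\frac{1-\varepsilon}K\mathbf 1\mathbf 1^\top$, such that*

$$N(\vartheta_{3/4})=g+K-1,\qquad N(\vartheta_\varepsilon)\leqslant\frac g{\rho_K}+7K^2\quad\text{for all small }\varepsilon.$$

*Proof.* The upper bound in (5) is Proposition 2(i). For the lower bound, take a continuous model with $N$ states and the same laws. Put

$$\kappa_e=\sum_{e'\in E_w}Q(e,e')\nu_{e'}\quad(e\in E_w),\qquad\tilde\kappa_{w,i}=\sum_j\tilde Q_{w,w}(i,j)\tilde\nu_{w,j}.$$

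Over a set $U$ from the proof of Proposition 1, define $\varphi_{e_x(w)}=\sum_y(O_w^{-1})_{y,x}\phi_y$. Then $\nu_{e'}(\varphi_e)=\mathbb 1_{e=e'}$ within each fibre. Adding $(1-\sum_{e'\in E_w}\varphi_{e'})/K$ to each $\varphi_e$ preserves this property and makes their sum equal to one. Let $t_i(e)=\tilde\nu_{w,i}(\varphi_e)$, which is continuous. Integrating $\varphi_e$ against the first coordinate of $P_{w,w}=\tilde P_{w,w}$, we obtain

$$\sum_i\tilde\pi_w(i)\,t_i(e)\,\tilde\kappa_{w,i}=\pi(e)\kappa_e,\qquad\sum_{e\in E_w}t_i(e)=1.$$

These equations are affine in $t$, so a partition of unity on $\mathsf W$ gives a global continuous solution. By H1, the measures $\pi(e)\kappa_e$, $e\in E_w$, are linearly independent. Hence $(t_i(e))$ has rank $K$. Lemma 3 and Proposition 3 give $g\leqslant\rho_K(N-1)$ for $K\geqslant3$. For $K=2$ the same bound holds because $\mathrm{St}_{2,N}$ is a sphere of dimension $N-2$.

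For the last statement, take the covering of Proposition 4. Its genus is finite by compactness and tends to infinity with $m$. Let $\lambda$ be the $n$-colouring and $a_i^0,b_i^0$ the nonnegative functions from the proof of Proposition 2(i). The kernel $Q^1(e,e')=\sum_ia_i^0(e)b_i^0(e')$ is continuous and stochastic, and $Q^1_{w,w}=I$ by (4). Define $\vartheta_\varepsilon$ by

$$\pi=\frac1K,\qquad Q^\varepsilon=\frac{1-\varepsilon}K+\varepsilon Q^1,\qquad\nu_e=\mathcal N(\lambda(e),\eta^2I).$$

The means in a fibre are at distance at least $\sqrt{2/n}$. Fixing $\eta$ small, Proposition 2 gives $N(\vartheta_{3/4})=g+K-1$.

Now apply Lemma 2 with the decomposition of Proposition 4. The quantities $\tilde\pi$ and $\tilde\nu$ are nonnegative. By compactness,

$$\tilde Q_{w,w'}(i,j)=\frac1K\sum_{e'\in E_{w'}}a_j(e')+O(\varepsilon)$$

uniformly, and the first term is bounded away from zero. So $N(\vartheta_\varepsilon)\leqslant m+6s+s^2$ for small $\varepsilon$. Finally $m\leqslant g/(2k)+\frac12+K^3/k$, while $K^3/k\leqslant5K^2$ and $\frac12+6s+s^2\leqslant2K^2$. □

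## 4 Examples

All models in this section satisfy H1-2.

**Transitions depending on one signal value.** Suppose that $Q_{w,w'}$ does not depend on $w'$, as in the experiments of [David et al., 2024]. For fixed $w_0$, the continuous map $e\mapsto(Q((w_0,x),e))_x$ is constant on each set $\mathsf W\times\{x'\}$. Its $K$ values are distinct by H1. These sets are therefore open in $E$, and the given parameters are already continuous. The same holds if $Q_{w,w'}$ does not depend on $w$. Extra states can thus be needed only when the transitions depend on both $W_t$ and $W_{t+1}$.

**Seasonal signals.** Formula (3) at $w=w_0$ holds, with another conjugating matrix, for any $K$-state model with the same laws. Such a model therefore has the same emissions up to order, so $N(\vartheta)=K$ if and only if $g=1$. A circle is covered by two arcs. For a seasonal signal the continuous order is thus $K$ if one period leaves every state in place, and $K+1$ otherwise. Model (1) has continuous order $4$.

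**Axial signals.** Let $\mathsf W$ be the space of lines through the origin of $\mathbb R^{d+1}$, covered by the unit sphere $E$. Take $\pi=\frac12$, $\nu_e=\mathcal N(e,I)$ and $Q(e,e')=\frac12+\frac14\langle e,e'\rangle$. The Borsuk–Ulam theorem gives $g=d+1$, so this two-state model has continuous order $d+2$. Here H3 fails only for pairs of orthogonal lines, whereas under H3 two states always suffice.

## 5 Conclusion

The observations of an input-output hidden Markov model determine a covering of the signal space, and this covering need not be trivial. A family of continuous kernels can then be misspecified even with the true number of states and arbitrary emissions. With invertible transitions, order $K^2$ states always suffice and are sometimes necessary. For general transitions, Theorem 2 gives the sharp linear range in terms of the genus.

We have not determined $N_K$ for $K\geqslant7$, and our bounds differ asymptotically by a factor of two. By Theorem 1, closing this gap is equivalent to computing the genus of $O(K-1)$ under the symmetry group of the regular simplex.

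## A Additional proofs

**Additional notations.** Let $\Gamma$ be the group of $k$-tuples $\gamma=(\gamma_1,\dots,\gamma_k)$ of cube roots of unity. Split $[K]$ into $s=K-2k$ blocks: triples $T_1,\dots,T_k$ and singletons $T_{k+1},\dots,T_s$. Let $\mathbf 1_l$ be the indicator of $T_l$. For $j\leqslant k$, let $\chi_j$ be a bijection from $T_j$ to the cube roots of unity, extended by zero. We embed $\Gamma$ in $\mathfrak S_K$ by fixing the singletons and requiring $\chi_j(\gamma x)=\gamma_j\chi_j(x)$.

### A.1 Proof of Proposition 3

*Upper bound.* The manifold of orthonormal $r$-frames in $V_N$ has dimension $D(r)=\sum_{j=1}^r(N-1-j)$, which is nondecreasing for $r\leqslant K-1$. We must show that the genus is at most $n=D(2k)+1$.

Let $p\leqslant K$ be prime and $d=\lfloor K/p\rfloor$. The group $(\mathbb Z/p)\wr\mathfrak S_d$, acting on $d$ disjoint copies of $\mathbb Z/p$ in $[K]$, has order $p^dd!$. It therefore contains a Sylow $p$-subgroup $G_p$ of $\mathfrak S_K$. The functions $\cos(2\pi x/p)$ and $\sin(2\pi x/p)$ on these copies span an invariant subspace $U_p\subset V_K$, on which $G_p$ acts faithfully. Its dimension is $\lfloor K/2\rfloor$ for $p=2$ and $2\lfloor K/p\rfloor$ otherwise. Since $K\geqslant3$, this is always at most $2k$.

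Restricting isometries to $U_p$ maps $\mathrm{St}_{K,N}$ equivariantly to a closed free $G_p$-manifold of dimension at most $D(2k)$. Hence $\mathfrak g_{G_p}(\mathrm{St}_{K,N})\leqslant n$.

Moreover $K-1\leqslant4k$. The terms of $D$ are strictly decreasing and the first is positive, so $D(K-1)-D(2k)\leqslant D(2k)-1$. Thus $\dim\mathrm{St}_{K,N}=D(K-1)\leqslant2n-3$, and Lemma 4 gives the bound.

*Lower bound.* As a representation of $\Gamma$, $V_K=\mathbb C^k\oplus\mathbb R^{K-1-2k}$, with trivial action on the second summand. That summand is nonzero for $K\geqslant4$. Hence $\Gamma\subset SO(2k+1)\subset O(V_K)=\mathrm{St}_{K,K}$.

An element of $SO(2k+1)$ is determined by its first $2k$ columns, which form an arbitrary orthonormal frame. Pair them as the real and imaginary parts of $z_1,\dots,z_k\in\mathbb C^{2k+1}$. Then $\gamma$ multiplies $z_j$ by $\gamma_j$. Inside the product of the spheres $|z_j|^2=2$, the frames are cut out by the bilinear equations

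$$z_j\cdot z_l=0\quad(j\leqslant l),\qquad z_j\cdot\bar z_l=0\quad(j<l).$$

These $k^2$ equations transform by nontrivial characters, and each index occurs in $2k-1$ of them. Lemma 5 with $m=2k+1$ gives

$$\mathfrak g(\mathrm{St}_{K,K})\geqslant\mathfrak g_\Gamma(SO(2k+1))\geqslant k(4k+1)-2k^2+1=k(2k+1)+1.$$

*Small values.* The space $\mathrm{St}_{2,2}$ is a single free orbit, so it has genus $1$. The space $\mathrm{St}_{3,3}$ is one-dimensional and a $3$-cycle preserves its components, so it has genus $2$. For $K=4$ and $K=6$ the two bounds agree.

For $K=5$, use the homomorphism $SO(4)\to SO(3)\times SO(3)$ with kernel $\{\pm I\}$. The alternating group $\mathfrak A_5$ is simple and nonabelian, so one component of this homomorphism is injective on it. That component is an $\mathfrak A_5$-map from $SO(V_5)$ to a closed free $3$-manifold. By (F), there is an $\mathfrak A_5$-map $SO(V_5)\to\mathfrak S_5^{*4}$. It extends to an $\mathfrak S_5$-map on $O(V_5)$, because odd permutations exchange the two components. The genus is therefore at most $4$, which matches the lower bound. □

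### A.2 Proof of Proposition 4

We regard functions on $[K]$ as linear forms, by $a(f)=\sum_xa(x)f(x)$. The first identity in (4) then reads

$$\sum_ia_i(f)\,b_i(f')\,c_i(f'')=\sum_xf(x)f'(x)f''(x), \tag{6}$$

for $f,f',f''$ in the basis $\{\mathbf 1_l,\chi_j,\bar\chi_j\}$ of $\mathbb C^K$. Attach to these basis vectors the characters $1,\gamma_j,\bar\gamma_j$. Call a triple *neutral* if the product of its characters is trivial. Up to order and conjugation, the neutral triples are

$$(\mathbf 1_{l'},\mathbf 1_l,\mathbf 1_{l''}),\qquad(\chi_j,\bar\chi_j,\mathbf 1_l),\qquad(\chi_j,\chi_j,\chi_j).$$

We solve the neutral equations over a product of spheres, then pass to the subset where the other equations hold.

*Step 1: a subspace in general position.* Let $M=m+6s$ and fix distinct $\tau_1,\dots,\tau_M\in(0,1)$. We claim that there is a complex subspace $F\subset\mathbb C^M$ of dimension $m$ such that, for every $z\in F\setminus\{0\}$, the map

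$$(h,h')\longmapsto\big(z_i^2h(\tau_i)+\bar z_ih'(\tau_i)\big)_{i\leqslant M} \tag{7}$$

is injective on pairs of complex polynomials of degree less than $2s$.

Let $\Sigma$ be the semialgebraic set of $z$ for which injectivity fails. The nonzero pairs $(h,h')$ form a set of real dimension $8s$. For such a pair, both polynomials vanish at fewer than $2s$ of the $\tau_i$. At every other index, the equation $z_i^2h(\tau_i)+\bar z_ih'(\tau_i)=0$ has at most four solutions. Hence $\dim\Sigma<12s$.

For fixed $z\neq0$, the condition $\Lambda z=0$ has real codimension $12s$ among complex $6s\times M$ matrices $\Lambda$. The matrices whose kernel meets $\Sigma\setminus\{0\}$ therefore have positive codimension. Take $F$ inside the kernel of any other matrix.

*Step 2: neutral triples involving $\chi_j$.* Let $h_l(\tau)=\binom{s-1}{l-1}\tau^{l-1}(1-\tau)^{s-l}$ for $l\in[s]$. These polynomials are positive on $(0,1)$, sum to one, and form a basis in degree less than $s$. Let $S$ be the sphere of $F$ with radius $\frac12\min_{l,i}h_l(\tau_i)$.

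Fix $j\leqslant k$ and $z\in S$. By Step 1, the matrix $\big(\sum_i|z_i|^2h_l(\tau_i)h_{l'}(\tau_i)\big)_{l,l'}$ is positive definite. So there is a unique real monic polynomial $q$ of degree $s$ with

$$\sum_i|z_i|^2q(\tau_i)h_l(\tau_i)=6M\,\mathbb 1_{l=j},\qquad l\in[s]. \tag{8}$$

Consider next the following $2s+1$ linear equations in $u\in\mathbb C^M$:

$$\sum_iu_i\bar z_ih_l(\tau_i)=\sum_iu_i\bar z_iq(\tau_i)h_l(\tau_i)=6M\,\mathbb 1_{l=j}\quad(l\in[s]),\qquad\sum_iu_iz_i^2q(\tau_i)=6M. \tag{9}$$

By Euclidean division, the polynomials $h_l$ and $qh_l$ form a basis in degree less than $2s$. The injectivity of (7) then shows that (9) has full row rank. Let $u$ be its solution of least norm. Both $q$ and $u$ are continuous in $z$. If $\omega^3=1$, replacing $z$ by $\omega z$ leaves $q$ unchanged and multiplies every coefficient of (9) by $\bar\omega$. It therefore replaces $u$ by $\omega u$.

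For $\mathbf z=(z_1,\dots,z_k)\in S^k$, let $q_j,u_j$ be obtained in this way from $j$ and $z_j$. For $i\leqslant M$, define real functions on $[K]$ by

$$2M\,a_i(\mathbf 1_l)=b_i(\mathbf 1_l)=c_i(\mathbf 1_l)=h_l(\tau_i),$$

$$2M\,a_i(\chi_j)=z_{j,i}\,q_j(\tau_i),\qquad b_i(\chi_j)=z_{j,i},\qquad c_i(\chi_j)=u_{j,i},$$

with conjugate values at $\bar\chi_j$. Equations (8), (9) and their conjugates are exactly (6) for the neutral triples involving $\chi_j$ or $\bar\chi_j$. Also $a_i(\mathbf 1)>0$ and $b_i(\mathbf 1)=c_i(\mathbf 1)=1$. For $x\in T_j$ with $j\leqslant k$,

$$b_i(x)=\tfrac13\Big(h_j(\tau_i)+2\,\mathrm{Re}\big(\overline{\chi_j(x)}\,z_{j,i}\big)\Big), \tag{10}$$

which is nonnegative by the choice of radius. On the singletons $b_i$ is positive.

*Step 3: the other neutral triples.* For $l\in[s]$, the remaining error is the $s\times s$ matrix

$$G^l_{l',l''}=|T_l|\,\mathbb 1_{l'=l=l''}-\frac1{2M}\sum_{i\leqslant M}h_{l'}(\tau_i)h_l(\tau_i)h_{l''}(\tau_i).$$

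It does not depend on $\mathbf z$, and its entries sum to at least $1/2$. Let $(\delta_r)$ be the standard basis of $\mathbb R^s$ and put $\alpha_r=\delta_r+(G^l\mathbf 1-\mathbf 1)/s$. These $s$ vectors are affinely independent and have the same positive coordinate sum, so they form a basis. Write $G^l=\sum_r\alpha_r\zeta_r^\top$. Since $\sum_r\alpha_r=G^l\mathbf 1$, each $\zeta_r$ has coordinate sum one.

For each pair $(l,r)$, add one triple of functions that vanish on all $\chi_j,\bar\chi_j$ and satisfy

$$a(\mathbf 1_{l'})=\alpha_r(l'),\qquad b(\mathbf 1_{l'})=\mathbb 1_{l'=l},\qquad c(\mathbf 1_{l'})=\zeta_r(l').$$

There are now $M+s^2=m+6s+s^2$ terms. They satisfy all the sign and normalization conditions, and (6) holds for every neutral triple.

*Step 4: the covering.* Let $\Gamma$ act coordinatewise on $S^k$. For a triple that is not neutral, the right side of (6) is zero, and the left side is a continuous function of $\mathbf z$ transforming by a nontrivial character. Let $Z\subset S^k$ be the common zero set of these functions. There are at most $K^3<m$ of them, so Lemma 5 gives

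$$\mathfrak g_\Gamma(Z)\geqslant k(2m-1)-2K^3+1.$$

Put $\mathsf W=Z/\Gamma$ and $E=(Z\times[K])/\Gamma$. By (10) and its analogues for $a_i$ and $c_i$, all our functions are invariant under $(\mathbf z,x)\mapsto(\gamma\mathbf z,\gamma x)$. They descend to a decomposition on $E$. Finally, sending $\mathbf z$ to the labelling $x\mapsto[\mathbf z,x]$ is a $\Gamma$-map $Z\to L$. Hence $g\geqslant\mathfrak g_\Gamma(L)\geqslant\mathfrak g_\Gamma(Z)$. □

### A.3 Technical results

**Lemma 4.** *Let $n\geqslant2$ and let $Z$ be a finite free $G$-complex of dimension at most $2n-3$. Suppose that for each prime $p$ dividing $|G|$, a Sylow $p$-subgroup $G_p$ satisfies $\mathfrak g_{G_p}(Z)\leqslant n$. Then $\mathfrak g_G(Z)\leqslant n$.*

*Proof.* We use the following result from [Klein and Williams, 2007, Section 3]. If a fibration has a section, its stable cohomotopy Euler class vanishes. The converse holds when the fibre is $r$-connected and the base is a complex of dimension at most $2r+1$.

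Let $J=G^{*n}$, and let $SJ$ be its unreduced suspension, based at one pole. For $H\subset G$, the $H$-maps $Z\to J$ are the sections of $(Z\times J)/H\to Z/H$. Let $h_H^*(Z)$ be the graded group of stable $H$-maps $Z_+\to SJ$. The Euler class $o_H\in h_H^0(Z)$ is represented by the constant map to the other pole, so it is the restriction of $o_G$. By hypothesis $o_{G_p}=0$. This also holds for primes not dividing $|G|$, with $G_p$ trivial.

Restriction to $G_p$ followed by transfer is an endomorphism of the cohomology theory $h_G^*$ on finite free $G$-complexes. On a free orbit it is multiplication by $[G:G_p]$. By induction on cells and the five lemma, it is an automorphism of $h_G^*(Z)\otimes\mathbb Z_{(p)}$. Thus $o_G$ vanishes after localization at every prime, so $o_G=0$. The quoted result with $r=n-2$ gives a $G$-map $Z\to J$. □

**Lemma 5.** *Let $S$ be a sphere centred at the origin of $\mathbb C^m$, and let $\Gamma$ act coordinatewise on $S^k$. Let $f_1,\dots,f_r:S^k\to\mathbb C$ be continuous, with $f_l(\gamma\mathbf z)=\theta_l(\gamma)f_l(\mathbf z)$ for nontrivial characters $\theta_l$. Suppose that, for each $j$, fewer than $m$ of the $\theta_l$ depend on $\gamma_j$. Then their common zero set $Z$ satisfies $\mathfrak g_\Gamma(Z)\geqslant k(2m-1)-2r+1$.*

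*Proof.* The quotient $S^k/\Gamma$ is a product of lens spaces, closed and orientable of dimension $k(2m-1)$. Its cohomology modulo $3$ is

$$\Lambda[y_1,\dots,y_k]\otimes\mathbb F_3[t_1,\dots,t_k]/(t_1^m,\dots,t_k^m),\qquad\deg y_j=1,\quad\deg t_j=2,$$

and every class is pulled back from $B\Gamma$.

The $f_l$ form a section of a sum of $r$ line bundles. Its Euler class $o$ is a product of nonzero linear forms in the $t_j$, of degree less than $m$ in each variable. Hence $o\neq0$. By Poincaré duality there is a class $\xi$ of degree $n=k(2m-1)-2r$ with $o\,\xi\neq0$.

Suppose that $\mathfrak g_\Gamma(Z)\leqslant n$. A finite $\Gamma$-complex is an equivariant neighbourhood retract, so an equivariant map $Z\to\Gamma^{*n}$ extends to an invariant open neighbourhood $U$. The classifying map of $U/\Gamma$ then factors through a complex of dimension $n-1$, so $\xi$ vanishes on $U/\Gamma$. The class $o$ vanishes on $(S^k\setminus Z)/\Gamma$, where the section has no zero. These two open sets cover $S^k/\Gamma$, which forces $o\,\xi=0$, a contradiction. □
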